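# How Many Columns Is a Nyström Ensemble Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

The ensemble Nyström method approximates a kernel matrix by a convex combination of $p$ experts, each built from $l$ columns. We ask how many columns a single Nyström approximation needs in order to be equally accurate, and give sharp bounds that depend neither on $p$ nor on the matrix. In the Frobenius norm, $2l$ columns always suffice. In the Schatten $q$-norm, the answer is $ql$ for fixed sampling and $\lceil q\rceil l$ for adaptively chosen experts. For uniform sampling without replacement, we determine it to within one column for every matrix size. Matching the ensemble up to a factor $\gamma$ in the spectral norm takes $(1+o(1))\,l\log_\gamma l$ columns. The upper bounds rest on a new trace inequality for matrix-valued functions of a random sample, which also yields logarithm-free error bounds for the standard Nyström method.

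**Keywords:** low-rank approximation, Nyström method, ensemble methods, Schatten norms, trace inequalities

## 1. Introduction

Kernel matrices are often too large to store, and the Nyström method replaces them by low-rank approximations computed from a few columns (Williams and Seeger, 2000). Kumar, Mohri and Talwalkar (2012) proposed to compute $p$ such approximations, called *experts*, from $l$ columns each, and to average them. They showed experimentally that the average is more accurate than any one expert, and proved an error bound whose deviation term decreases like $1/\sqrt p$.

Their experiments also permit a different comparison. In their Table 4, an equally weighted ensemble of ten uniformly sampled experts, each using 3% of the columns, has relative accuracy 33.0, 57.5, 47.3, 43.9 and 49.8 on five data sets. In their Table 2, one approximation using 5% of the columns has relative accuracy 39.7, 58.6, 47.5, 45.7 and 47.4. The ensemble reads $10l$ columns and appears to be worth fewer than $2l$. We ask whether there is a general law of this kind: *on a given matrix, how many columns can an ensemble be worth?*

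We first consider fixed sampling. For every matrix, every sampling distribution and every real $q\ge1$, one untruncated approximation from $\lceil ql\rceil$ columns is as accurate in the Schatten $q$-norm as the average of infinitely many experts. For uniform sampling without replacement from an $n\times n$ matrix, the smallest sample size with this property is $\lceil n-n(1-l/n)^q\rceil$ or the next integer.

Next, we let the experts and their convex weights depend arbitrarily on the matrix. We show that some $\lceil q\rceil$ of the experts, merged into one approximation, are always as accurate as the entire ensemble. The ceiling is necessary: with a slightly smaller multiple of $l$, even the best choice among all columns of the matrix can be worse by an unbounded factor. We also determine, including its leading constant, the loss incurred by merging fewer experts.

Finally, we treat the spectral norm and derive error bounds for the standard method. Table 1 summarizes the comparisons.

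| Norm | Fixed sampling, equal weights | Arbitrary experts, convex weights |
|---|---|---|
| Frobenius | $2l$ | $2l$ |
| Schatten $q$, $1<q<\infty$ | $ql$ | $\lceil q\rceil l$ |
| Spectral, up to a factor $\gamma>1$ | $l\log_\gamma l$ | $l\log_\gamma l$ |

Table 1: Number of columns with which one Nyström approximation matches any ensemble of $l$-column experts, to leading order in $l$. All leading constants are optimal. For the bottom right entry, optimality is proved when $\gamma$ is a prime power.

Section 2 fixes notation and reviews earlier work. Section 3 describes how experts are merged. Section 4 contains the theorems and their proofs.

## 2. Preliminaries

Let $\mathbf K=\mathbf X^\top\mathbf X\in\mathbb R^{n\times n}$ be symmetric positive semidefinite (SPSD), with eigenvalues $\sigma_1\ge\dots\ge\sigma_n$, best rank-$k$ approximation $\mathbf K_k$, and largest diagonal entry $\mathbf K_{\max}$. The columns $\mathbf x_i$ of $\mathbf X$ are the feature vectors. We write $\mathbf A\preceq\mathbf B$ if $\mathbf B-\mathbf A$ is SPSD. The Schatten norm $\|\cdot\|_{(q)}$ is the $\ell_q$ norm of the singular values. Thus $\|\cdot\|_F=\|\cdot\|_{(2)}$, and the spectral norm is $\|\cdot\|_2=\|\cdot\|_{(\infty)}$. These norms are monotone on SPSD matrices.

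### 2.1 Standard and Ensemble Nyström Methods

For a sample $S$ of columns, let $\mathbf C$ be the matrix of those columns and $\mathbf W$ the corresponding principal submatrix. The *standard* approximation is $\mathbf C\mathbf W^+\mathbf C^\top=\mathbf X^\top\mathbf P_S\mathbf X$, where $\mathbf P_S$ is the orthogonal projection onto $\operatorname{span}\{\mathbf x_i:i\in S\}$. Its residual
$$\mathbf R(S)=\mathbf X^\top(\mathbf I-\mathbf P_S)\mathbf X$$
is SPSD and decreases in the order $\preceq$ as $S$ grows.

An *expert* is any matrix $\widetilde{\mathbf K}_r=\mathbf X^\top\mathbf P_r\mathbf X$, where $\mathbf P_r$ is an orthogonal projection of rank at most $k\le l$. This includes the truncated approximation $\mathbf C\mathbf W_k^+\mathbf C^\top$, for which $\mathbf P_r$ projects onto the top $k$ left singular vectors of the matrix of $l$ sampled feature vectors. It also includes approximations built from $K$-means centroids. Given weights $\mu$ in the unit simplex $\Delta$, the residuals of the experts and of the ensemble are
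$$\mathbf R^{[r]}=\mathbf K-\widetilde{\mathbf K}_r,\qquad \mathbf R^{ens}=\mathbf K-\sum_{r=1}^p\mu_r\widetilde{\mathbf K}_r=\sum_{r=1}^p\mu_r\mathbf R^{[r]}.$$
Simplex weights are the ones analyzed by Kumar et al. (2012), and they cover the uniform and exponential weight methods of that paper.

### 2.2 Related Work

Li et al. (2010) interpreted the ensemble as a block diagonal substitute for the approximation that uses all $pl$ columns, and argued in favor of the latter. By monotonicity, $pl$ columns do always match a convex ensemble. We know of no earlier comparison, valid for every matrix, that uses fewer. Wang and Zhang (2013) constructed matrices on which the standard method and the equally weighted ensemble obey Frobenius lower bounds of the same order. Their result concerns those particular matrices, and it does not cover the ensemble in the spectral norm. Hamm et al. (2023) proposed a boosted ensemble. For regression with random features, Dern et al. (2024) and Ruben et al. (2024) compare an ensemble with one model whose size grows with that of the ensemble.

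Our main tool, Theorem 1, has several antecedents. For scalars and independent sampling it is a case of the inequality of Finner (1992). For indicator functions it is related to the inequality of Bollobás and Thomason (1987) for monotone set families. For matrices, independent sampling and $l=1$, it follows from Lieb's concavity theorem, as in Tropp (2012). Our proof uses the duality between trace inequalities and entropy inequalities developed by Carlen and Lieb (2008) and Berta et al. (2023). Under independent sampling, its entropy step is a form of the conditional Shearer inequality in the latter paper. Without replacement, that step is a matrix counterpart of scalar entropy estimates of Chao and Yu (2024) and Caputo and Salez (2024). Other borrowed ideas are credited where they are used.

## 3. Pooled Sampling

The *pool* of experts $r_1,\dots,r_t$ is $\mathbf X^\top\mathbf P\mathbf X$, where $\mathbf P$ projects onto the sum of the ranges of $\mathbf P_{r_1},\dots,\mathbf P_{r_t}$. It has rank at most $tk$, and its residual satisfies
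$$\mathbf 0\preceq\mathbf R^{pool}\preceq\mathbf R^{[r_j]},\qquad j=1,\dots,t. \tag{1}$$
*Pooled sampling* draws $r_1,\dots,r_t$ independently from $\mu$ and returns their pool. If the experts come from $l$ columns each, the standard approximation on the union of these at most $tl$ columns is at least as accurate as the pool.

For column-based experts, pooling requires no new entries of $\mathbf K$. Let $\mathbf S_r$ be the selection matrix of expert $r$, let $\mathbf U_r$ hold the top $k$ eigenvectors of $\mathbf W_r$, and put $\mathbf G=[\mathbf S_{r_1}\mathbf U_{r_1},\dots,\mathbf S_{r_t}\mathbf U_{r_t}]$. The pool equals $(\mathbf{KG})(\mathbf G^\top\mathbf{KG})^+(\mathbf{KG})^\top$, and the blocks of $\mathbf{KG}$ are the matrices $\mathbf C_{r_j}\mathbf U_{r_j}$. For fixed $t$, these factors cost $O(kln)$ time, as for a single expert.

The Frobenius norm shows why pooling works. For $t=2$, (1) gives $\operatorname{tr}(\mathbf R^{pool})^2\le\operatorname{tr}(\mathbf R^{[r_1]}\mathbf R^{[r_2]})$. Taking expectations,
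$$\mathbf E\|\mathbf R^{pool}\|_F^2\le\|\mathbf R^{ens}\|_F^2. \tag{2}$$
An ensemble of rank up to $pk$ can therefore be replaced, without loss, by an approximation of rank at most $2k$.

Two examples mark the limits of such statements. First, the rank $2k$ cannot be lowered. If $\mathbf K=\mathbf I_n$ with $n=pk>k^2$, then $p$ disjoint, equally weighted $k$-column experts have squared error $n-2k+k^2/n$, which no matrix of rank below $2k$ attains.

Second, the weights must be restricted. If $\mathbf K=\mathbf I+\mathbf 1\mathbf 1^\top$, a one-column expert with weight $2$ has Frobenius error $O(\sqrt n)$. Any $m<n$ columns leave the residual $\mathbf I+\mathbf 1\mathbf 1^\top/(m+1)$ on the remaining indices, so $\Omega(\sqrt n)$ columns are needed to match it. Our results thus do not extend to unconstrained regression weights.

## 4. Theoretical Analysis

We consider samples $Z=(Z_1,\dots,Z_m)$ of two kinds, and attach to each an exponent $\kappa$ depending on $1\le l\le m$:

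* **(I)** The $Z_j$ are independent with a common law $\pi$ on a finite set, and $\kappa=m/l$.
* **(U)** The $Z_j$ are drawn uniformly without replacement from $\{1,\dots,n\}$, and $\kappa=h(m)/h(l)$, where $h(j)=\frac1n+\frac1{n-1}+\dots+\frac1{n-j+1}$.

The terms of $h$ increase, so $\kappa\ge m/l$ in both cases. For $J\subseteq\{1,\dots,m\}$, write $Z_J=(Z_j)_{j\in J}$.

For positive definite matrices, let $D(\mathbf A\|\mathbf B)=\operatorname{tr}\mathbf A(\log\mathbf A-\log\mathbf B)$. This function is jointly convex (Lindblad, 1974) and homogeneous of degree one, so
$$D\Big(\sum_i\mathbf A_i\,\Big\|\,\sum_i\mathbf B_i\Big)\le\sum_iD(\mathbf A_i\|\mathbf B_i). \tag{3}$$
We also use three standard facts: the matrix logarithm preserves $\preceq$; the function $\operatorname{tr}\exp$ is monotone; and, for symmetric $\mathbf H$ and positive definite $\rho$ of trace one,
$$\operatorname{tr}\rho\mathbf H-\operatorname{tr}\rho\log\rho\le\log\operatorname{tr}e^{\mathbf H}. \tag{4}$$

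**Theorem 1** *Let $Z$ be of kind (I) or (U). Let $\mathbf F$ be a permutation-invariant function of $l$ arguments whose values are positive definite matrices, and put*
$$\overline{\mathbf F}=\mathbf E\,\mathbf F(Z_1,\dots,Z_l),\qquad \mathbf Y(Z)=\binom ml^{-1}\sum_{|J|=l}\log\mathbf F(Z_J).$$
*Then $\mathbf E\operatorname{tr}\exp(q\mathbf Y)\le\operatorname{tr}\overline{\mathbf F}^{\,q}$ for every real $0<q\le\kappa$.*

**Proof** Let $\nu_j$ be the law of $(Z_1,\dots,Z_j)$. All sums below run over tuples of positive probability. Put $\Xi=\mathbf E\operatorname{tr}\exp(q\mathbf Y)$ and
$$\rho_m(z)=\nu_m(z)\exp(q\mathbf Y(z))/\Xi .$$
For $j<m$, obtain $\rho_j$ by summing $\rho_m$ over its last $m-j$ arguments. Each $\rho_j$ is permutation invariant with positive definite values, and $\rho_0$ is a single matrix of trace one. Define
$$D_j=\sum_wD\big(\rho_j(w)\,\|\,\nu_j(w)\rho_0\big).$$
Then $D_0=0$, and $D_j\ge0$ by (3).

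*Step 1: $D_m\ge\kappa D_l$.* Let $\nu(z|u)$ be the probability that the next draw is $z$, given the earlier draws $u$. Expanding the logarithms gives
$$d_j:=D_j-D_{j-1}=\sum_{u,z}D\big(\rho_j(u,z)\,\|\,\nu(z|u)\rho_{j-1}(u)\big),$$
where $u$ has length $j-1$. For $j<m$, write $d_{j+1}$ as a sum over $(u,y,z)$ and apply (3) to the sum over $y$. Permutation invariance gives $\sum_y\rho_{j+1}(u,y,z)=\rho_j(u,z)$, so
$$d_{j+1}\ge\sum_{u,z}D\big(\rho_j(u,z)\,\|\,\mathbf B(u,z)\big),\qquad \mathbf B(u,z)=\sum_y\nu(z|u,y)\,\rho_j(u,y).$$

In case (I), $\mathbf B(u,z)=\pi(z)\rho_{j-1}(u)$, and hence $d_{j+1}\ge d_j$.

In case (U), put $c=n-j+1\ge2$ and $\mathbf A=\rho_j(u,z)$. Then $\mathbf B=(\rho_{j-1}(u)-\mathbf A)/(c-1)$, so
$$\nu(z|u)\rho_{j-1}(u)=\tfrac1c\mathbf A+\big(1-\tfrac1c\big)\mathbf B.$$
By convexity and $D(\mathbf A\|\mathbf A)=0$, the $(u,z)$ term of $d_j$ is at most $(1-1/c)D(\mathbf A\|\mathbf B)$. Summing gives $(n-j+1)d_j\le(n-j)d_{j+1}$.

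It follows that $D_j/j$ in case (I), and $D_j/h(j)$ in case (U), is a running weighted average of a nondecreasing sequence. It is therefore nondecreasing, which proves Step 1.

*Step 2.* The definition of $\rho_m$ and permutation invariance give
$$D_m=q\sum_w\operatorname{tr}\rho_l(w)\log\mathbf F(w)-\log\Xi-\operatorname{tr}\rho_0\log\rho_0 .$$
By (3), $D(\rho_0\|\overline{\mathbf F})\le\sum_wD(\rho_l(w)\|\nu_l(w)\mathbf F(w))$. This rearranges to
$$\sum_w\operatorname{tr}\rho_l(w)\log\mathbf F(w)\le D_l+\operatorname{tr}\rho_0\log\overline{\mathbf F}.$$
Combining the last two displays,
$$\log\Xi\le(qD_l-D_m)+\operatorname{tr}\rho_0\,(q\log\overline{\mathbf F})-\operatorname{tr}\rho_0\log\rho_0 .$$
The first bracket is nonpositive by Step 1, and the rest is at most $\log\operatorname{tr}\overline{\mathbf F}^{\,q}$ by (4). ■

**Corollary 2** *Let $\mathbf F$ be as in Theorem 1, but with SPSD values. If $\mathbf 0\preceq\mathbf M(Z)\preceq\mathbf F(Z_J)$ for all $|J|=l$, then $\mathbf E\operatorname{tr}\mathbf M^q\le\operatorname{tr}\overline{\mathbf F}^{\,q}$ for $0<q\le\kappa$.*

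**Proof** Apply Theorem 1 to $\mathbf F+\eta\mathbf I$ with $\eta>0$. Since $\log(\mathbf M+\eta\mathbf I)\preceq\mathbf Y$, we get $\mathbf E\operatorname{tr}(\mathbf M+\eta\mathbf I)^q\le\operatorname{tr}(\overline{\mathbf F}+\eta\mathbf I)^q$. Let $\eta\to0$. ■

### 4.1 Fixed Sampling

Let the $Z_j$ be column indices. Case (I) covers uniform, diagonal, column-norm and leverage score sampling with replacement. Write
$$\mathbf R_m=\mathbf R(\{Z_1,\dots,Z_m\}),\qquad\overline{\mathbf R}_l=\mathbf E\,\mathbf R_l.$$
The matrix $\overline{\mathbf R}_l$ is the limiting residual, as $p\to\infty$, of the average of $p$ independent untruncated experts.

**Theorem 3** *Consider an ensemble with any number of experts, truncated or not, and nonrandom weights $\mu\in\Delta$. Suppose that the sample of each expert has the law of $(Z_1,\dots,Z_l)$. The samples may be dependent, for example disjoint. Then, for every SPSD $\mathbf K$ and every $1\le q\le\kappa$,*
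$$\big(\mathbf E\|\mathbf R_m\|_{(q)}^q\big)^{1/q}\le\|\overline{\mathbf R}_l\|_{(q)}\le\mathbf E\|\mathbf R^{ens}\|_{(q)}. \tag{5}$$
*In particular, (5) holds whenever $m\ge ql$. The second inequality holds for all $1\le q\le\infty$.*

**Proof** The first inequality is Corollary 2 with $\mathbf F=\mathbf R(\cdot)$ and $\mathbf M=\mathbf R_m$. Truncation can only increase a residual, so $\mathbf E\,\mathbf R^{ens}\succeq\overline{\mathbf R}_l$. The second inequality now follows from Jensen's inequality. ■

Thus, if the root mean square Frobenius error of the standard method is of order $l^{-\alpha}$, no number of experts improves it by more than a constant factor. The next theorem shows that the identity matrix is extremal for (5), up to one column.

**Theorem 4** *Let $1\le l<n$ and $1\le q<\infty$. Under uniform sampling without replacement, let $m^*$ be the least $m$ such that $\mathbf E\|\mathbf R_m\|_{(q)}^q\le\|\overline{\mathbf R}_l\|_{(q)}^q$ for all SPSD $\mathbf K\in\mathbb R^{n\times n}$. Then*
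$$m_0\le m^*\le m_0+1,\qquad m_0=\big\lceil n-n(1-l/n)^q\big\rceil .$$

**Proof** For $\mathbf K=\mathbf I$, the required inequality reads $n-m\le n(1-l/n)^q$, so $m^*\ge m_0$. If $m_0+1\ge n$, the upper bound follows from $\mathbf R_n=\mathbf 0$. Otherwise, comparing sums with integrals,
$$h(m_0+1)\ge\log\frac n{n-m_0}\ge q\log\frac n{n-l}\ge q\,h(l),$$
and Theorem 3 applies with $m=m_0+1$. ■

A smaller multiple of $l$ does not suffice even if we accept a constant loss in accuracy and a constant probability of failure.

**Proposition 5** *Fix $0<\varepsilon<1/2$ and sample uniformly, with or without replacement. In each case below there are matrices, indexed by $l\to\infty$, for which $\|\mathbf R_m\|_2=1$ with probability tending to one.*

*(a) $1\le q<\infty$ is fixed, $m\le(1-2\varepsilon)ql$, and $\|\overline{\mathbf R}_l\|_{(q)}\to0$.*

*(b) $\gamma>1$ is fixed, $m\le(1-2\varepsilon)\,l\log_\gamma l$, and $\|\overline{\mathbf R}_l\|_2<1/\gamma$.*

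**Proof** Let $\mathbf K$ be block diagonal with $d$ blocks $\mathbf 1\mathbf 1^\top/d^3$, each of order $d^3$. Then $\mathbf R(S)$ is a projection whose rank is the number of blocks missed by $S$. A sample of size $l$ misses a given block with probability at most $e^{-l/d}$, so $\overline{\mathbf R}_l\preceq e^{-l/d}\mathbf K$.

For (a), take $d=\lfloor(1-\varepsilon)ql/\log l\rfloor$, which gives $\|\overline{\mathbf R}_l\|_{(q)}^q\le d\,l^{-1/(1-\varepsilon)}\to0$. For (b), take $d=\lfloor(1-\varepsilon)l/\log\gamma\rfloor$, which gives $\|\overline{\mathbf R}_l\|_2\le\gamma^{-1/(1-\varepsilon)}$.

In both cases $\limsup m/(d\log d)<1$. By the coupon collector theorem, $m$ independent draws miss some block with probability tending to one. They repeat a column with probability at most $m^2/d^4\to0$, so the same conclusion holds without replacement. ■

### 4.2 Adaptive Sampling

We now fix arbitrary experts and weights. They may have been produced by any adaptive scheme, with full knowledge of $\mathbf K$. Expectations refer only to the $t$ draws of pooled sampling, so each bound is also met by some particular choice of $t$ experts.

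**Theorem 6** *Let the experts have rank at most $k$, let $\mu\in\Delta$, and let $t\ge1$ be an integer.*

*(a) If $1\le q\le t$, then $\mathbf E\|\mathbf R^{pool}\|_{(q)}^q\le\|\mathbf R^{ens}\|_{(q)}^q$.*

*(b) If $t<q\le\infty$, then for every integer $b>k$,*
$$\mathbf E\|\mathbf R^{pool}\|_{(q)}\le\Big(b^{1/t-1/q}+\frac b{b-k}\Big)\|\mathbf R^{ens}\|_{(q)} .$$
*For fixed $t$ and $q$, a suitable $b$ makes this factor $(1+o(1))\,k^{1/t-1/q}$ as $k\to\infty$.*

**Proof** For (a), apply Corollary 2 to the independent draws $r_1,\dots,r_t$, with the one-argument function $\mathbf F(r)=\mathbf R^{[r]}$. Here $\kappa=t$ and $\overline{\mathbf F}=\mathbf R^{ens}$, and the hypothesis is (1).

For (b), let $\mathbf u_1,\dots,\mathbf u_n$ be orthonormal eigenvectors of $\mathbf K$ for $\sigma_1,\dots,\sigma_n$. Let $\boldsymbol\Pi$ project onto the first $\min(b,n)$ of them, and put $\boldsymbol\Pi'=\mathbf I-\boldsymbol\Pi$. For $\mathbf 0\preceq\mathbf R\preceq\mathbf K$, the decomposition $\mathbf R=\mathbf R^{1/2}\boldsymbol\Pi\mathbf R^{1/2}+\mathbf R^{1/2}\boldsymbol\Pi'\mathbf R^{1/2}$ gives
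$$\|\mathbf R\|_{(q)}\le\|\boldsymbol\Pi\mathbf R\boldsymbol\Pi\|_{(q)}+\|\boldsymbol\Pi'\mathbf R\boldsymbol\Pi'\|_{(q)}\le\|\boldsymbol\Pi\mathbf R\boldsymbol\Pi\|_{(t)}+\|\boldsymbol\Pi'\mathbf K\boldsymbol\Pi'\|_{(q)}. \tag{6}$$
Take $\mathbf R=\mathbf R^{pool}$. Corollary 2 with $\mathbf F(r)=\boldsymbol\Pi\mathbf R^{[r]}\boldsymbol\Pi$, followed by Hölder's inequality, bounds the first term:
$$\mathbf E\|\boldsymbol\Pi\mathbf R^{pool}\boldsymbol\Pi\|_{(t)}\le\|\boldsymbol\Pi\mathbf R^{ens}\boldsymbol\Pi\|_{(t)}\le b^{1/t-1/q}\|\mathbf R^{ens}\|_{(q)} .$$

For the second term we may assume $b<n$ and, by passing to the limit, $q<\infty$. The vectors $\mathbf X\mathbf u_i/\sqrt{\sigma_i}$ with $\sigma_i>0$ are orthonormal, and $\sum_r\mu_r\mathbf P_r$ has eigenvalues in $[0,1]$ and trace at most $k$. Hence
$$\mathbf u_i^\top\mathbf R^{ens}\mathbf u_i=\sigma_i(1-a_i),\qquad a_i\in[0,1],\qquad\sum_ia_i\le k.$$
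For $j\ge b$, convexity gives $\sum_{i\le j}(1-a_i)^q\ge j(1-k/b)^q$. So every partial sum of the sequence $(1-a_i)^q$ is at least the corresponding partial sum of $(1-k/b)^q\,1_{i>b}$. As $\sigma_i^q$ is nonincreasing, summation by parts yields
$$\|\mathbf R^{ens}\|_{(q)}^q\ge\sum_i\sigma_i^q(1-a_i)^q\ge(1-k/b)^q\sum_{i>b}\sigma_i^q .$$
This bounds the second term of (6) by $\frac b{b-k}\|\mathbf R^{ens}\|_{(q)}$. For the last claim, take $b=k+\lceil k^{1-\alpha/2}\rceil$ with $\alpha=1/t-1/q$. ■

Part (a) also describes the effect of a finite $p$. For $p\ge2$ disjoint uniform samples with equal weights, it gives
$$\mathbf E\|\mathbf R^{ens}\|_F^2\ge\tfrac1p\,\mathbf E\|\mathbf R_l\|_F^2+\big(1-\tfrac1p\big)\mathbf E\|\mathbf R_{2l}\|_F^2 .$$
Equality holds for untruncated experts whenever $\mathbf K$ is block diagonal with blocks of rank one, because a block then survives in a pool exactly when it survives in both experts.

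We next show that both parts of Theorem 6 are sharp. The construction adapts the finite-geometry example behind the integrality gap for set cover (see Vazirani, 2001). We add private coordinates that make an expert's columns useless unless nearly all of them are selected.

**Theorem 7** *Let $t\ge1$ be an integer, $t<q\le\infty$, $s$ a prime power, $k=s^t$ and $l\ge k$. There exist an SPSD matrix and an equally weighted ensemble of untruncated experts, built from disjoint sets of $l$ columns, with the following property. If $|S|\le(t+1)l$, and at most $t$ experts have more than $l-k$ of their columns in $S$, then*
$$\|\mathbf R(S)\|_{(q)}>(1-1/s)^{1/q}\,k^{1/t-1/q}\,\|\mathbf R^{ens}\|_{(q)} .$$
*In particular, this holds for every union of $t$ experts' columns, and for every set of at most $(t+1)(l-k)$ columns.*

**Proof** The projective space of dimension $t$ over the field of order $s$ has $d=(s^{t+1}-1)/(s-1)$ points and $d$ hyperplanes $H_1,\dots,H_d$. Each hyperplane omits exactly $k$ points, and any $t$ hyperplanes share a point. Each point lies in a fraction $\theta=(d-k)/d<1/s$ of the hyperplanes. Also $d<ks/(s-1)$.

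*Construction.* Let $L$ be a large integer and $\eta^2=L^{-(1+1/q)/2}$. Since $q>1$, as $L\to\infty$ we have
$$\eta^2L^{1/q}\to0,\qquad\eta^2L\to\infty. \tag{7}$$
The feature space is the orthogonal sum of three parts:

* a space $E_0$ with an orthonormal basis $\mathbf e_i$ indexed by the points;
* spaces $E_1,\dots,E_d$, each of dimension $l-k$;
* a space with an orthonormal basis $\mathbf g_{i,c}$, for $1\le i\le d$ and $1\le c\le L$.

Let $A_r=\operatorname{span}\{\mathbf e_i:i\notin H_r\}$. Independently of $L$, fix a basis $(\mathbf a_{r,j}+\mathbf y_{r,j})_{j\le l}$ of $A_r\oplus E_r$, with $\mathbf a_{r,j}\in A_r$ and $\mathbf y_{r,j}\in E_r$, such that any $l-k$ of the $\mathbf y_{r,j}$ are linearly independent. A generic basis has this property. The columns of $\mathbf X$ are the vectors
$$L^{-1/2}\mathbf e_i+\eta\,\mathbf g_{i,c}\qquad\text{and}\qquad\eta^2\mathbf a_{r,j}+\eta\,\mathbf y_{r,j}.$$
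Expert $r$ uses the $l$ columns of the second type with index $r$, so $\mathbf P_r$ projects onto $A_r\oplus E_r$.

*Error of the ensemble.* Write $\mathbf X=\mathbf X_0+\mathbf X_1$, where $\mathbf X_0$ retains only the terms $L^{-1/2}\mathbf e_i$. Then $\mathbf X_0\mathbf X_0^\top$ is the projection onto $E_0$. By (7),
$$\|\mathbf X_1\|_{(2q)}\le\eta(dL)^{1/(2q)}+O(\eta)\to0.$$
The compression of $\mathbf I-\frac1d\sum_r\mathbf P_r$ to $E_0$ is $\theta\mathbf I_d$. By Hölder's inequality, $\|\mathbf R^{ens}\|_{(q)}\to\theta d^{1/q}$.

*Error of $S$.* Let $Q$ be the set of experts with more than $l-k$ columns in $S$. Since $|Q|\le t$, some point $i$ lies in $H_r$ for all $r\in Q$. For each $r\notin Q$, linear independence provides $\mathbf w_r\in E_r$ with $\mathbf w_r^\top\mathbf y_{r,j}=-\eta\,\mathbf e_i^\top\mathbf a_{r,j}$ for all selected $j$. Up to the factor $\eta$, only finitely many such systems occur, so we can take $\|\mathbf w_r\|=O(\eta)$ uniformly. The vector
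$$\mathbf w=\mathbf e_i+\sum_{r\notin Q}\mathbf w_r-\frac1{\eta\sqrt L}\sum_{c:\ (i,c)\text{ selected}}\mathbf g_{i,c}$$
is orthogonal to every selected feature vector. By (7), $\|\mathbf w-\mathbf e_i\|\to0$ uniformly in $S$. Since $\|\mathbf X_0^\top\mathbf w\|=1$,
$$\|\mathbf R(S)\|_{(q)}\ge\|\mathbf R(S)\|_2\ge\|\mathbf X^\top\mathbf w\|^2/\|\mathbf w\|^2=1-o(1).$$
Finally, $1/(\theta d^{1/q})>s\,(1-1/s)^{1/q}k^{-1/q}$ and $s=k^{1/t}$. The claim follows for large $L$. ■

With $l=k$ and $s\to\infty$, Theorem 7 shows that the factor in Theorem 6(b) is optimal, including its leading constant. With $t=\lceil q\rceil-1$, $l=k^2$ and $s\to\infty$, it shows that $(\lceil q\rceil-o(1))\,l$ freely chosen columns can lose an unbounded factor. For example, when $q=2.1$ a uniformly sampled ensemble is worth at most $\lceil 2.1\,l\rceil$ columns, whereas an adaptively chosen one can be worth almost $3l$.

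### 4.3 Spectral Norm

Passing directly from a Schatten norm to the spectral norm would cost a factor $n^{1/\kappa}$. We remove the dependence on $n$ by using the function $e^y-1-y$, as in Hsu et al. (2012), together with the low rank of the experts.

**Theorem 8** *Let $(\mathbf R,\overline{\mathbf R})$ be either $(\mathbf R_m,\overline{\mathbf R}_l)$, with $\kappa$ as in (I) or (U), or $(\mathbf R^{pool},\mathbf R^{ens})$, with $\kappa=t$ and experts of rank at most $l$. For $0<\delta<1$, with probability at least $1-\delta$,*
$$\|\mathbf R\|_2\le\big(11\kappa^2l/\delta\big)^{1/\kappa}\,\|\overline{\mathbf R}\|_2 .$$

**Proof** If $\overline{\mathbf R}=\mathbf 0$, then $\mathbf R=\mathbf 0$ almost surely. Otherwise, rescale so that $\|\overline{\mathbf R}\|_2=1$. Let $\mathbf F_0=\mathbf K-\widetilde{\mathbf K}$ be the residual of one $l$-column sample in the first setting, or of one expert in the second. Its mean is $\overline{\mathbf R}$. Put
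$$\mathbf F=\mathbf I+\frac\kappa{\kappa+1}(\mathbf F_0-\overline{\mathbf R})\succeq\frac{\mathbf I+\kappa\mathbf F_0}{\kappa+1}. \tag{8}$$
Then $\overline{\mathbf F}=\mathbf I$, and Theorem 1 gives $\mathbf E\operatorname{tr}\exp(\kappa\mathbf Y)\le n$.

Since $\mathbf F_0-\overline{\mathbf R}\succeq-\widetilde{\mathbf K}$, at most $l$ eigenvalues of $\mathbf F$ are below one. By (8), none is below $1/(\kappa+1)$. Hence $\operatorname{tr}\mathbf Y\ge-l\log(\kappa+1)\ge-l\kappa$. For $\psi(y)=e^y-1-y\ge0$, it follows that $\mathbf E\operatorname{tr}\psi(\kappa\mathbf Y)\le\kappa^2l$.

Let $y$ be the largest eigenvalue of $\kappa\mathbf Y$. Markov's inequality and the bound $\psi(y)\ge e^y/2-1$ give $e^y\le4\kappa^2l/\delta$ with probability at least $1-\delta$. Moreover, $\mathbf R\preceq\mathbf F_0$ for every term in the average defining $\mathbf Y$, so (8) implies $\log\frac{\mathbf I+\kappa\mathbf R}{\kappa+1}\preceq\mathbf Y$. Therefore
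$$\|\mathbf R\|_2\le(1+1/\kappa)\,e^{y/\kappa}\le(e^{y+1})^{1/\kappa},$$
and $4e<11$. ■

Fix $\gamma>1$ and $\varepsilon>0$. By Theorem 8, $(1+\varepsilon)\,l\log_\gamma l$ columns come within a factor $\gamma$ of $\|\overline{\mathbf R}\|_2$ with probability tending to one as $l\to\infty$. Proposition 5(b) shows that this is optimal for uniform sampling. When $\gamma$ is a prime power, Theorem 7 with $q=\infty$, $s=\gamma$, $l=tk$ and $t\to\infty$ shows that it is optimal for arbitrary experts.

### 4.4 Standard Nyström Method

A mean residual is often much easier to bound than the norm of a random residual. Theorems 3 and 6 convert the first kind of bound into the second. We give two examples, both for the untruncated approximation.

**Corollary 9** *Sample independently from $\pi$, where $\mathbf K_{ii}\le\tau\pi_i$ for all $i$. If $1\le q<\infty$, $m\ge ql$ and $\lambda=\tau/l$, then*
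$$\mathbf E\|\mathbf R_m\|_{(q)}^q\le\sum_i\Big(\frac{\lambda\sigma_i}{\lambda+\sigma_i}\Big)^q .$$
*One may take $\tau=\operatorname{tr}\mathbf K$ for diagonal sampling, and $\tau=n\mathbf K_{\max}$ for uniform sampling with or without replacement.*

**Proof** We use the standard importance sampling argument (see, for example, Bach, 2017). For $\mathbf v,\mathbf a\in\mathbb R^n$, the vector $\frac1l\sum_{j\le l}a_{Z_j}\mathbf x_{Z_j}/\pi_{Z_j}$ lies in the sampled span. It has mean $\mathbf X\mathbf a$ and total variance at most $\lambda\|\mathbf a\|^2$. Since $\mathbf v^\top\mathbf R_l\mathbf v$ is the squared distance from $\mathbf X\mathbf v$ to that span,
$$\mathbf v^\top\overline{\mathbf R}_l\mathbf v\le\|\mathbf X(\mathbf v-\mathbf a)\|^2+\lambda\|\mathbf a\|^2.$$
Minimizing over $\mathbf a$ gives $\overline{\mathbf R}_l\preceq\lambda\mathbf K(\mathbf K+\lambda\mathbf I)^{-1}$, and Theorem 3 applies. A uniform sample without replacement can be coupled to contain one drawn with replacement, so its error is no larger. ■

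*Volume sampling* chooses a set of $l$ columns with probability proportional to $\det\mathbf W$ (Deshpande et al., 2006; Belabbas and Wolfe, 2009).

**Corollary 10** *Let $k\le l\le\operatorname{rank}\mathbf K$ and $1\le q<\infty$. If $S$ is the union of $\lceil q\rceil$ independent volume samples of size $l$, then*
$$\mathbf E\|\mathbf R(S)\|_{(q)}^q\le\|\mathbf K-\mathbf K_k\|_{(q)}^q+k\Big(\frac{\operatorname{tr}(\mathbf K-\mathbf K_k)}{l-k+1}\Big)^q .$$

**Proof** The mean residual of one sample is known (see Rodomanov and Kropotov, 2020), and we recall the computation. Choose $\mathbf X$ with $\mathbf X\mathbf X^\top=\operatorname{diag}(\sigma)$. Let $e_j$ be the $j$th elementary symmetric polynomial, and let $\sigma_{-i}$ be $\sigma$ with its $i$th entry omitted. For symmetric $\mathbf B$, differentiate the sum of the principal $l\times l$ minors of $\mathbf X^\top(\mathbf I+\xi\mathbf B)\mathbf X$ at $\xi=0$. This gives
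$$\sum_{|T|=l}\det(\mathbf W_T)\operatorname{tr}(\mathbf B\mathbf P_T)=\sum_i\mathbf B_{ii}\,\sigma_ie_{l-1}(\sigma_{-i}).$$
The mean residual therefore has eigenvalues
$$\frac{\sigma_ie_l(\sigma_{-i})}{e_l(\sigma)}\le\min\Big\{\sigma_i,\frac{e_{l+1}(\sigma)}{e_l(\sigma)}\Big\}.$$
Every set of $l+1$ indices contains at least $l+1-k$ indices above $k$, so $(l+1-k)e_{l+1}(\sigma)\le e_l(\sigma)\sum_{i>k}\sigma_i$. Use this bound for $i\le k$ and the bound $\sigma_i$ for $i>k$. Now apply Theorem 6(a), taking all $l$-subsets as untruncated experts and their sampling probabilities as weights. ■

For $q=1$, Corollary 10 is the bound of Guruswami and Sinop (2012). For $q=2$, it shows that $2l$ columns achieve a Frobenius error of at most
$$\sqrt{1+\frac{k(n-k)}{(l-k+1)^2}}\;\|\mathbf K-\mathbf K_k\|_F .$$
For $l\ge2k$, this matches the order of the lower bound of Wang and Zhang (2013). Ridge leverage score sampling (Musco and Musco, 2017) leads to bounds of a similar form with logarithmically more columns.

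## 5. Conclusion

A convex ensemble of any number of $l$-column experts is worth at most $2l$ columns in the Frobenius norm, and pooling two of its experts realizes this bound. In the Schatten $q$-norm the sharp multiple is $q$ for fixed sampling and $\lceil q\rceil$ for arbitrary experts. In the spectral norm it is logarithmic in $l$. None of these quantities depends on the number of experts. We have not closed the one-column gap in Theorem 4, and we leave open whether the identity matrix is exactly extremal there.

## References

F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *Journal of Machine Learning Research*, 18, 2017.

M.-A. Belabbas and P. J. Wolfe. Spectral methods in machine learning and new strategies for very large datasets. *Proceedings of the National Academy of Sciences*, 106, 2009.

M. Berta, D. Sutter, and M. Walter. Quantum Brascamp–Lieb dualities. *Communications in Mathematical Physics*, 2023. arXiv:1909.02383.

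B. Bollobás and A. Thomason. Threshold functions. *Combinatorica*, 7, 1987.

P. Caputo and J. Salez. Entropy factorization via curvature. arXiv:2407.13457, 2024.

E. A. Carlen and E. H. Lieb. Brascamp–Lieb inequalities for non-commutative integration. *Documenta Mathematica*, 13, 2008.

T.-W. Chao and H.-H. H. Yu. Kruskal–Katona-type problems via the entropy method. *Journal of Combinatorial Theory, Series B*, 2024.

N. Dern, J. P. Cunningham, and G. Pleiss. Theoretical limitations of ensembles in the age of overparameterization. arXiv:2410.16201, 2024.

A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. In *Symposium on Discrete Algorithms*, 2006.

H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20, 1992.

V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. In *Symposium on Discrete Algorithms*, 2012.

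K. Hamm, Z. Lu, W. Ouyang, and H. H. Zhang. Boosting Nyström method. arXiv:2302.11032, 2023.

D. Hsu, S. M. Kakade, and T. Zhang. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electronic Communications in Probability*, 17, 2012.

S. Kumar, M. Mohri, and A. Talwalkar. Sampling methods for the Nyström method. *Journal of Machine Learning Research*, 13:981–1006, 2012.

M. Li, J. T. Kwok, and B.-L. Lu. Making large-scale Nyström approximation possible. In *International Conference on Machine Learning*, 2010.

G. Lindblad. Expectations and entropy inequalities for finite quantum systems. *Communications in Mathematical Physics*, 39, 1974.

C. Musco and C. Musco. Recursive sampling for the Nyström method. In *Neural Information Processing Systems*, 2017.

A. Rodomanov and D. Kropotov. A randomized coordinate descent method with volume sampling. *SIAM Journal on Optimization*, 30, 2020.

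B. S. Ruben, W. L. Tong, H. T. Chaudhry, and C. Pehlevan. No free lunch from random feature ensembles: scaling laws and near-optimality conditions. arXiv:2412.05418, 2024.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

V. V. Vazirani. *Approximation Algorithms*. Springer, 2001.

S. Wang and Z. Zhang. Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling. *Journal of Machine Learning Research*, 14, 2013.

C. K. I. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. In *Neural Information Processing Systems*, 2000.
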